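# Conditioning Arithmetic Probabilistic Programs Is as Easy on Average as Finding One Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disintegration gives a sound meaning to a probabilistic program whose real-valued output is observed exactly, and Saad has recently expressed it as a Bayes rule. Sampling from this rule is a separate problem. The posterior can live on a null set of traces and be arbitrarily concentrated within it.

This article reduces posterior sampling to constraint solving. We use unit-cost exact real arithmetic and average over observations drawn from the program. We prove two results for time-bounded programs built from field operations, square roots, branches, uniform samples and rational constants. First, given a complete solver for real constraints, the posterior can be sampled exactly at polynomial expected cost. Second, over this class of programs, approximate posterior sampling is polynomial-time equivalent to finding any one trace that produces a typical observation. These are continuous counterparts of theorems of Bellare–Goldreich–Petrank and Impagliazzo–Luby. Both reductions extend to real constants, exponentials, logarithms and normal variables, at a cost that also depends on the bit length of the exponent of the Jacobian. The main tool is a geometric inequality whose bound does not depend on the constants in the program.

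## 1 Introduction

A probabilistic program draws a random trace $X$ and returns an observation $Z=t(X)$. Inference asks for a sample of $X$ given $Z=z$. For a discrete program that runs for $T$ steps and tosses fair coins, three classical facts describe the cost of this task.

1. Rejection sampling needs at most $2^T$ trials on average, whatever the program computes. Writing $p(z)=\mathbb P[Z=z]$,
$$\mathbb E\big[1/p(Z)\big]=\#\{z: p(z)>0\}\le 2^T. \tag{1}$$
2. With a SAT solver, the posterior can be sampled in expected polynomial time, almost exactly [16] and even exactly [4].
3. An incomplete solver suffices for approximate sampling. If one can usually find *some* trace consistent with the output of any efficient program, then one can sample the posterior of any efficient program [15].

This paper proves all three facts for programs with continuous variables, where an observation can have probability zero. We build on the Bayes rule of Saad [18], which weights the traces in the fiber $t^{-1}(z)$ by an inverse Jacobian and retains only those of minimal rank. Saad [18, §8] observes that general fibers have no default proposal, and leaves reaching the fiber and finding the minimal rank to implementations.

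### 1.1 Conditioning Probabilistic Programs by Likelihood Weighting

Likelihood weighting is consistent when the observation is a projection of the trace [18, §7.4], but it obeys no bound like (1). Consider the following program.

```
x = sample normal(0,1)
y = sample normal(0,1)
return x*x + c*y
```

Likelihood weighting draws `x` and solves for `y`. For a typical observation, only a fraction of order $c$ of the particles carries appreciable weight. The program has three lines, yet its cost is unbounded as $c\to0$. Here it would be better to solve for `x`. In a general program, the right variable to solve for changes along the fiber, and all derivatives may be small together.

### 1.2 Conditioning Probabilistic Programs by Hashing

A constraint solver can return a point of the fiber, but the point need not be representative.

```
u = sample uniform(0,1)
b = sample bernoulli(0.5)
if b == 0 then return u else return c*u
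```

For $0<z<c<1$, both branches are consistent with $z$. The posterior odds are $1/c$ to $1$ in favor of the second, and a solver may always return the first.

In the discrete case, random hash constraints remove the solver's freedom of choice. This works because consistent traces are short bit strings of equal probability. Continuous traces have weights of unbounded range and can lie arbitrarily close together. Grid methods for linear real arithmetic [8] give an additive error in volume, which says nothing about a null set.

### 1.3 This Work: Reducing Disintegration to Constraint Solving

Our starting point is a continuous version of (1). Let $f$ map a subset of the unit cube to $\mathbb R^r$ by $T$ arithmetic instructions, and let $J_f$ be its Jacobian. We show that
$$\int_{\mathbb R^r}\ \sup_{u\in f^{-1}(y)}\frac1{J_f(u)}\ dy\ \le\ 2^{O(T)}, \tag{2}$$
whatever real constants occur in $f$. A posterior can be arbitrarily concentrated within its fiber, but this cannot happen for typical observations. Polynomially many bits are therefore enough to label a typical fiber, and these labels can be hashed.

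**Scope.** Computation is over exact reals at unit cost [6]. Costs and errors are averaged over observations drawn from the program. We do not address finite precision or claim that solvers are fast. *Arithmetic* programs use field operations and square roots. *Elementary* programs may also use $\exp$, $\log$, and the normal distribution function and its inverse.

**Contributions.**

**(C1)** We prove (2) and derive a default proposal for every almost surely halting arithmetic program. With $N$ particles, each of which solves a system of equations, its error is at most $\mathbb P[\text{running time}>T]+2^{O(T)}/N$ for every $T$. For elementary programs the exponent is $O(T^2)$ (§4).

**(C2)** Given a complete solver, we sample the posterior exactly at polynomial expected cost, for time-bounded arithmetic programs with rational constants (§5).

**(C3)** For the same class, we prove that approximate posterior sampling is polynomial-time equivalent to finding one trace for most observations. The trace finder is applied to instrumented versions of the program, and may choose its answers adversarially (§6).

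The reductions in (C2) and (C3) also cover elementary programs with real constants, with one extra cost parameter defined in (3). Section 7 discusses the assumptions and §8 discusses earlier work. Proofs are in Appendices A and B.

## 2 A Probabilistic Language with Exact Reals

**Programs.** We use a while-language with lists, real constants, guards $e>0$, and a `sample` instruction that draws a uniform *seed* from $(0,1)$. Arithmetic programs use $+,-,\times$, reciprocals, and square roots of positive numbers. Elementary programs may also use $\exp$, $\log$, $\Phi$ and $\Phi^{-1}$, where $\Phi$ is the standard normal distribution function.

A program returns a list of reals. Each instruction and each returned entry costs one step. Programs are assumed to be well defined and to halt almost surely. Inference algorithms run in the same model.

**Traces.** A path $\pi$ is a sequence of guard outcomes that ends in a return. It takes $\tau_\pi$ steps and draws $d_\pi$ seeds. Ignoring its guards, it is a straight-line code computing an analytic map $t_\pi:\Omega_\pi\to\mathbb R^{n_\pi}$, where $\Omega_\pi\subset(0,1)^{d_\pi}$ is the open set on which the code is defined. At most $2^T$ paths have $\tau_\pi\le T$.

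A *trace* is a pair $x=(\pi,u)$ such that $u\in\Omega_\pi$ satisfies the guards of $\pi$. We put $t(x)=t_\pi(u)$. The prior $\mu$ is Lebesgue measure on the traces of each path. Throughout, $X\sim\mu$, $Z=t(X)$, and $\tau$ is the running time of $X$.

A program is *$T$-bounded* if its text and all its paths have length at most $T$, where $T\ge2$. We may assume that it draws all its $d\le T$ seeds at the start, and we then identify a trace with $u\in(0,1)^d$.

**Jacobians.** For $x=(\pi,u)$, let $r(x)$ be the rank of $Dt_\pi(u)$, and let $J(x)$ be the product of its nonzero singular values. For a set $I$ of $r(x)$ seed indices, let $V_I(x)$ be the volume spanned by the corresponding columns. For all other $I$, put $V_I(x)=0$. In rank zero, $J=V_\varnothing=1$. By Cauchy–Binet,
$$\sum_I V_I^2=J^2,\qquad\text{so that}\qquad w_I:=V_I/J^2\le 1/J .$$
For a $T$-bounded program, automatic differentiation and linear algebra compute each of these quantities in $\operatorname{poly}(T)$ steps.

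**Error.** The *error* of a sampler is the total variation distance between its output law and the posterior, averaged over $Z$. Failure to produce a trace counts as an outcome.

**Notation.** Logarithms in bounds are base two. We write $\beta(T)$ for a bound of the form $2^{cT}$ for arithmetic programs and $2^{cT^2}$ for elementary programs. We write $\Gamma$ for a bound of the form $2^{T^c}$. The constant $c$ is absolute and may change between occurrences.

The constants of a program affect our cost bounds only through
$$\Lambda:=\mathbb E\,\log\big(2+|\log J(X)|\big), \tag{3}$$
which is essentially the average number of bits in the floating-point exponent of the Jacobian.

**Proposition 2.1.** *For a $T$-bounded arithmetic program whose constants are rationals of at most $b$ bits, $\Lambda\le\operatorname{poly}(T)+\log b$.*

## 3 Disintegration along Coordinate Slices

We first put Saad's Bayes rule in a form suited to solvers, in which some seeds are fixed and the rest are solved for. For $v\in(0,1)^{I^c}$, define
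$$\operatorname{Sol}(\pi,I,v,z)=\{\text{traces }x=(\pi,u): t(x)=z,\ u_{I^c}=v,\ V_I(x)>0\},$$
$$\nu_I(A\mid z)=\sum_\pi\int\#\big(A\cap\operatorname{Sol}(\pi,I,v,z)\big)\,dv .$$
The members of $\operatorname{Sol}$ are isolated solutions of $t_\pi(u)=z$, $u_{I^c}=v$. By Lemma A.2 there are at most $\beta(\tau_\pi)$ of them. For a $T$-bounded program, we fix an integer $B=\beta(T)$ that bounds their total number over all paths.

Put $\operatorname{rank}(z)=\min\{r(x):t(x)=z\}$. Let $\lambda$ be the measure that equals the Hausdorff measure $\mathcal H^r$ on the observations of rank $r$, for each $r$.

**Proposition 3.1.** *For every elementary program, every $I$, and every measurable $g\ge0$,*
$$\int gV_I\,d\mu=\int\!\!\int g(x)\,\nu_I(dx\mid z)\,\mathcal H^{|I|}(dz). \tag{4}$$
*Consequently, the density of $Z$ with respect to $\lambda$ and the posterior are*
$$p(z)=\sum_{|I|=\operatorname{rank}(z)}\int w_I\,d\nu_I(\cdot\mid z),\qquad \mu(dx\mid z)=\frac1{p(z)}\sum_{|I|=\operatorname{rank}(z)}w_I(x)\,\nu_I(dx\mid z). \tag{5}$$
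*If $I$ is drawn given $X$ with probability $V_I^2/J^2$, then $(I,X)$ given $Z=z$ has law $w_I\,\nu_I(\cdot\mid z)/p(z)$, where $|I|=\operatorname{rank}(z)$.*

Disintegrations are almost surely unique, so this posterior agrees with that of [18] whenever both apply.

## 4 The Envelope of a Probabilistic Program

### 4.1 A Single Program Path

**Theorem 4.1.** *Let $f:\Omega\to\mathbb R^r$ be computed by an elementary straight-line code of length $T$, counting inputs and outputs. Here $\Omega$ is the part of $(0,1)^d$ on which the code is defined, and the constants are arbitrary reals. Put $J_f=\det(Df\,Df^\top)^{1/2}$ and*
$$E_f(y)=\sup_{u\in f^{-1}(y)}\frac1{J_f(u)},$$
*with $\sup\varnothing=0$. Then $\int_{\mathbb R^r}E_f(y)\,dy\le\beta(T)$.*

The proof avoids computing the determinant. Up to a constant, $1/J_f(u)$ is the volume of the ellipsoid of vectors $\xi$ for which $q=Df(u)^\top\xi$ lies in the unit ball. Reverse-mode differentiation computes $q$ in $O(T)$ steps, and it preserves a symplectic form:
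$$\sum_k d\xi_k\wedge df_k=\sum_i dq_i\wedge du_i .$$
This identity converts volume in the unbounded coordinates $(f,\xi)$ into volume in the bounded coordinates $(u,q)$. What remains is to count solutions of equations.

### 4.2 Full Programs

Define the *envelope*
$$e(z)=\sup\{1/J(x): t(x)=z,\ r(x)=\operatorname{rank}(z)\}.$$
It bounds every weight in (5). For discrete outputs $e=1$, so the first inequality below generalizes (1).

**Theorem 4.2.** *For every $T$-bounded elementary program,*
$$\mathbb E\big[e(Z)/p(Z)\big]\le\Gamma,\qquad \mathbb E\big[e(Z)J(X)\big]\le\Gamma. \tag{6}$$
*For every elementary program and every $T$,*
$$\mathbb E\left[\frac{\mathbf 1(\tau\le T)}{J(X)\,p(Z)}\right]\le\beta(T). \tag{7}$$

### 4.3 A Default Proposal

Given $z$, generate a particle as follows.

1. Walk through the control flow, deciding each guard by a fair coin and aborting with probability $1/2$ before each step. A path $\pi$ is obtained with a known probability $q_\pi\ge4^{-\tau_\pi}$.
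2. Draw a uniform subset $I$ of its seed indices and a uniform $v\in(0,1)^{I^c}$.
3. If $S=\operatorname{Sol}(\pi,I,v,z)$ is nonempty, pick $x\in S$ uniformly and give it weight $2^{d_\pi}|S|\,w_I(x)/q_\pi$.

Generate $N$ independent particles. Among those that succeed, keep the ones with the least $|I|$, as in lexicographic likelihood weighting [22]. Return one of them with probability proportional to its weight.

**Theorem 4.3.** *For every elementary program and every $T$, this sampler has error at most $\mathbb P[\tau>T]+\beta(T)/N$.*

For the program in §1.1, the error is $O(1/N)$ uniformly in $c$. Exponential growth in $T$ is unavoidable for this sampler, as a program that returns a list of fair coins shows. The next two sections remove it by asking more of the solver.

## 5 Conditioning with a Complete Solver

A *test* is a program without `sample` that reads real inputs and accepts or rejects them. Undefined runs reject. Its *size* bounds its text, its number of inputs and its running time. A *complete solver* takes a test and either returns an accepted input or correctly reports that there is none. A call is charged the size of the test. For arithmetic tests, this is the search problem for the existential theory of the reals.

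### 5.1 Labeling the Fiber

Fix a $T$-bounded program, an observation $z$ with $0<p(z)<\infty$, and a number $M\ge e(z)$. An extra coordinate makes all weights equal. Define the *lifted fiber* and its measure by
$$\mathcal A=\{(I,u,y): |I|=\operatorname{rank}(z),\ t(u)=z,\ 0<y<w_I(u)/M\},\qquad \nu=\sum_I\nu_I(du\mid z)\,dy .$$
By (5), $\mathcal A$ has mass $\alpha=p(z)/M$, and the $u$-marginal of $\nu/\alpha$ is the posterior.

We call $c=(u_{I^c},y)$ the *free coordinates* of a point. They lie in a unit cube. At level $m$ we use two dyadic grids:

- coarse cells $Q$ of side $2^{-m}$ for $u_I$;
- fine cells $R$ of side $2^{-m(d+1)}$ for $c$.

The *label* of a point is $(I,Q,R)$. Its *offset* is the position of $c$ inside $R$, rescaled to the unit cube.

For $j=1,2$, let $A^j_{I,Q}$ be the set of $c$ shared by at least $j$ points of $\mathcal A$ with the given $I$ and $Q$. Let $\bar A^j_{I,Q}$ be the union of the fine cells that meet it. A point is *crowded* if its free coordinates lie in $A^2_{I,Q}$. The *defect* of the labeling is
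$$\Delta_m(z)=\frac1\alpha\Big(\nu(\text{crowded points})+\sum_{I,Q}\sum_{j=1,2}\operatorname{vol}\big(\bar A^j_{I,Q}\setminus A^j_{I,Q}\big)\Big).$$

**Proposition 5.1.** *For a $T$-bounded elementary program, let $M$ be a measurable function of $z$ with $e\le M\le\kappa e$. Then $\mathbb E\,\Delta_m(Z)\le\kappa\,\Gamma\,2^{-m}$.*

### 5.2 Exact Sampling

Let $G_m$ be the set of tuples $(I,Q,R,j)$ such that either $j=1$ and $R\subset\bar A^1_{I,Q}$, or $2\le j\le B$ and $R\subset\bar A^2_{I,Q}$. Its members are strings of $\operatorname{poly}(T,m)$ bits, and membership is witnessed by one or two points of $\mathcal A$. The solver can therefore be used to sample $G_m$ uniformly (Lemma A.5). Put $m_0=\lceil\log(2B^2\Gamma)\rceil$, with $\Gamma$ from Proposition 5.1.

**Algorithm 1.**

1. Use the solver to find $\operatorname{rank}(z)$ and $k^*(z)=\lceil\log e(z)\rceil$. Set $M=2^{k^*(z)}$.
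2. For $m=m_0,m_0+1,\dots$, perform the following round.
   - Draw $(I,Q,R,j)$ uniformly from $G_m$, and draw $c$ uniformly from $R$.
   - Use the solver to list, in lexicographic order, the points of $\mathcal A$ with these $I$, $Q$ and $c$.
   - If there is a $j$th point, return its trace.

**Theorem 5.2.** *Consider a $T$-bounded elementary program and any complete solver. For almost every observation $z$, Algorithm 1 halts almost surely and its output has exactly the law $\mu(\cdot\mid z)$. Its expected cost, averaged over $Z$, is at most $(1+\Lambda)\operatorname{poly}(T)$.*

*For an arithmetic program with $b$-bit rational constants, only arithmetic tests are used, and the expected cost is at most $(1+\log b)\operatorname{poly}(T)$.*

## 6 Conditioning with a Trace Finder

Practical solvers are incomplete. We now ask only for success on most instances that a program generates itself.

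**Definition 6.1.** A *trace finder* is a randomized procedure that takes a $T$-bounded program $P$, a number $\varepsilon>0$ and an observation, and returns seeds. If the observation is drawn by running $P$, then with probability at least $1-\varepsilon$ the seeds make $P$ return it. Calls use independent randomness, and each is charged $T+1/\varepsilon$.

Nothing is assumed about which trace is returned. An answer is *verified* if running $P$ on it reproduces the observation.

**Theorem 6.2.** *There is an algorithm that takes a $T$-bounded elementary program, an integer $\bar\Lambda\ge\Lambda$, a number $\delta\in(0,1)$ and an observation, and has the following property. With any trace finder, it has error at most $\delta$ and cost $\operatorname{poly}(T,\bar\Lambda,1/\delta)$. If the program is arithmetic with rational constants, then so are the programs passed to the finder.*

Conversely, a posterior sampler with error $\varepsilon$ is a trace finder. Proposition 2.1 then gives an equivalence. It holds after adding any oracle to the model of computation, such as one for the roots of polynomials.

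**Corollary 6.3.** *For the class of $T$-bounded arithmetic programs with $b$-bit rational constants, and relative to any oracle, the following are equivalent.*

1. *There is a trace finder that runs in time $\operatorname{poly}(T,b,1/\varepsilon)$.*
2. *There is a posterior sampler with error $\delta$ that runs in time $\operatorname{poly}(T,b,1/\delta)$.*

The rest of this section describes the algorithm. Put $\eta=\delta/17$, and fix $\Gamma$ large enough for (6) and Proposition 5.1.

### 6.1 Agreeing on a Scale

The finder is reliable only on outputs of programs. The scale $M$ must therefore be computed forward from a trace, and the sampler must recover the same $M$ from $z$ alone. By (6), $1/J(X)$ is usually within a factor $\Gamma/\eta$ of $e(Z)$. A coarse random rounding makes the two agree.

Let $k(u)=\lceil\log(1/J(u))\rceil$. Say that $u$ *overflows* if $|k(u)|>2^{\lceil\bar\Lambda/\eta\rceil}$. Repeated squaring and binary search compute $k(u)$, or detect overflow, in polynomial time. All instrumented programs below return a distinguished value on overflow.

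Put $H=\lceil(\log(\Gamma/\eta)+1)/\eta\rceil$. The sampler draws $s$ uniformly from $\{0,\dots,H-1\}$ and treats it as a constant. Define
$$\operatorname{tag}(u)=\Big(d-r(u),\ \Big\lfloor\tfrac{k(u)+s}H\Big\rfloor\Big),\qquad \operatorname{tag}^*(z)=\Big(d-\operatorname{rank}(z),\ \Big\lfloor\tfrac{k^*(z)+s}H\Big\rfloor\Big).$$
Tags of traces that do not overflow are encoded in $\ell_1$ bits, preserving lexicographic order.

A tag with second entry $n$ determines the scale $M=2^{H(n+1)-s}$. The scale of $\operatorname{tag}(u)$ exceeds $1/J(u)$. The scale of $\operatorname{tag}^*(z)$ lies between $e(z)$ and $2^{H+1}e(z)$.

Let $P_j$ be the program that draws $u$ and returns $t(u)$ together with the first $j$ bits of $\operatorname{tag}(u)$.

### 6.2 Hashing the Label

Put $m=\lceil H+1+\log(\Gamma/\eta)\rceil$. Pad the level-$m$ labels to a common length $\ell_2$, and let $\ell=\ell_2+\lceil\log B\rceil$. For a hash function $h$ on labels, the program $P_h$ does the following.

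1. It draws $u$ and computes $\operatorname{tag}(u)$ and its scale $M$.
2. It draws $I$ with probability $V_I(u)^2/J(u)^2$, and then $y$ uniformly from $(0,w_I(u)/M)$.
3. It returns $t(u)$, $\operatorname{tag}(u)$, the offset of $(I,u,y)$, and the hash of its label.

The law of $I$ is the determinantal measure of the orthogonal projection onto the row space of $Dt(u)$. It can be sampled in polynomial time [14].

Put $g=\lceil\log(1/\eta)\rceil$. All calls to the finder use $\varepsilon=\eta/(\ell_1+\ell+g+1)$.

**Algorithm 2.**

1. Start with the empty string $\sigma$. For $j=1,\dots,\ell_1$, call the finder on $P_j$ at $(z,\sigma1)$. Append $1$ to $\sigma$ if the answer is verified, and $0$ otherwise.
2. Draw a uniform offset $o$ of the dimension specified by $\sigma$.
3. For $i=\ell+g,\ \ell+g-1,\dots,0$, make $g2^{g+2}$ independent attempts. An attempt draws an $i$-bit hash $h$ from a pairwise independent family and a uniform $a\in\{0,1\}^i$. It then calls the finder on $P_h$ at $(z,\sigma,o,a)$.
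4. Return the trace $u$ of the first verified answer in step 3. Fail if there is none.

Steps 3 and 4 are the search of Impagliazzo and Luby [15]. The first two steps supply what that search needs, which is a finite set on which the posterior is uniform.

## 7 Language Design Considerations

**Rank and Stratification.** The samplers need no constant-rank annotations and no static analysis of ranks. Ranks are computed at individual traces, and the minimal rank is found at run time.

**Unbounded Loops.** Truncate a program so that it returns a distinguished value after $T$ steps. Theorem 6.2, applied to the truncation, gives error at most $\delta+\mathbb P[\tau>T]$ for the original program. This is because the two joint laws of trace and observation agree on $\{\tau\le T\}$.

**Solvers.** Complete solvers for arithmetic tests exist given an operation that extracts real roots [2]. For elementary tests a complete solver is an idealization, and the weaker hypothesis of Theorem 6.2 is more realistic. The failure rate of a finder on a given program can be estimated by running that program forward.

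**Averaging over Observations.** The cost bounds cannot be made uniform in $z$, even for one fixed program. Call a complete solver for arithmetic tests *semialgebraic* if, for each form of test, its answer is a semialgebraic function of the test's constants. Such solvers exist by definable choice [11].

**Proposition 7.1.** *Consider the program that returns $u_1u_2$. Take any arithmetic sampler with a semialgebraic solver whose cost is bounded independently of $z$. Its total variation distance from the posterior (5) tends to $1$ as $z\downarrow0$.*

## 8 Related Work

### 8.1 Sampling and Constraint Solving

Theorem 5.2 is a continuous, average-case counterpart of the results of Jerrum, Valiant and Vazirani [16] and of Bellare, Goldreich and Petrank [4]. Theorem 6.2 is the counterpart of Impagliazzo and Luby [15]. The hashing arguments in Lemma A.5 and in the last part of the proof of Theorem 6.2 are due to [4] and [15]. Our contribution is the reduction of a continuous posterior to their setting.

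Chistikov, Dimitrova and Majumdar [8] hash the grid cells that meet an existentially defined set, and we borrow this device. They approximate volumes additively in linear real arithmetic. Belle, Van den Broeck and Passerini [5] hash a propositional abstraction and integrate over the resulting polyhedra. Neither work treats conditioning on a nonlinear null set.

### 8.2 Sampling on Fibers

Breiding and Marigliano [7] sample an algebraic manifold by intersecting it with random linear spaces. Their rejection step depends on bounds for the density and the size of the manifold. DeSalvo [10] samples some coordinates and solves for the rest, assuming a unique solution and a bounded weight. Section 4.3 uses the same slicing idea, with the slices combined as in multiple importance sampling [20]. The new element is an error bound that depends only on running time.

Shan and Ramsey [19] compute disintegrations symbolically, when their transformation succeeds. Ackerman, Freer and Roy [1] show that conditioning is not computable for general computable distributions. There is no conflict with our results, which concern finitely many exact operations and assume a solver.

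### 8.3 Tame Geometry

For $r=1$, the integral in Theorem 4.1 is controlled by the length of the curve on which the gradient is smallest along each level set. D'Acunto and Kurdyka [9] bound this curve, the *talweg*, uniformly in definable families. Choosing a point in each fiber and bounding the volume of the chosen set is also the method behind Yomdin's quantitative Sard theorem [23]. We apply this method to $f$ together with its reverse-mode derivative. That gives a bound for every $r$ which, for arithmetic codes, is singly exponential in their length.

## A Technical Lemmas

The primitives are definable in an o-minimal structure [21]. We use the following standard consequences [11].

- A definable set is a finite disjoint union of $C^1$ manifolds, and its boundary is Lebesgue null.
- If a definable set of dimension at most $k+j$ is mapped definably to $\mathbb R^k$, then almost every fiber has dimension at most $j$. Sets of dimension zero are finite.
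- If a definable $C^1$ map has rank at most $r$ at every point of a definable set, then the image of that set has dimension at most $r$.

**Lemma A.1.** *Consider an elementary straight-line code of length $L$ with $k\le L$ inputs and domain $\Omega\subset\mathbb R^k$. There are $N=O(L)$ and functions $g_1,\dots,g_{N-k}$ on $\mathbb R^N$ with the following properties.*

1. *Each involves at most three variables. Each is a polynomial of degree at most three or, for non-arithmetic instructions, has the form $a-\exp(b)$ or $a-\Phi(b)$.*
2. *Their gradients are independent on their common zero set $\mathcal M$.*
3. *The inputs and the values of all instructions are coordinates on $\mathcal M$. Projection to the inputs is a local diffeomorphism from $\mathcal M$ onto $\Omega$.*

*Proof.* Introduce a variable and an equation for each instruction. Encode $y=1/x$ by $xy=1$, the logarithm by $x=\exp(y)$, and $\Phi^{-1}$ by $x=\Phi(y)$. Encode $y=\sqrt x$ by $y^2=x$ and $ys^2=1$, with an extra variable $s$. The system is solvable exactly over $\Omega$. On $\mathcal M$, its derivative in the new variables is triangular with nonzero diagonal. ∎

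**Lemma A.2.** *The set accepted by a test of size $L$ has at most $\beta(L)$ connected components. So does every continuous image of it.*

*Proof.* There are at most $2^L$ paths. Encode each by Lemma A.1, writing a guard $e>0$ as $es^2=1$ and its negation as $e+s^2=0$, with a new variable $s$. The inputs accepted along the path form a projection of a zero set in $\mathbb R^N$, with $N=O(L)$.

A zero set of polynomials of degree at most three has at most $3\cdot5^{N-1}$ components [17]. In the elementary case, the equations are Pfaffian on $\mathbb R^N$, of bounded degree, with a common chain of length $n=O(L)$. Khovanskii's bound [13, §3] gives at most $2^{n^2/2}\,2^{O(N)}\,O(N)^n$ components. ∎

**Lemma A.3.** *Let $A\subset[0,1]^k$ be a coordinate projection of the set accepted by a test of size $L$. Let $A^\rho$ be the set of points of the cube within sup-distance $\rho$ of some point of $A$. Then $\operatorname{vol}(A^\rho\setminus A)\le\beta(L)\rho$.*

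*Proof.* Thicken $A$ in one coordinate at a time. At each stage, the intersection of the current set with an axis-parallel line is a projection of a set accepted by a test of size $O(L)$. By Lemma A.2 it consists of at most $\beta(L)$ intervals. Thickening along the line lengthens each by at most $2\rho$. Apply Fubini's theorem and sum over the $k\le L$ stages. ∎

Two distinct traces $u,u'$ of a $T$-bounded program are *$I$-twins* if $t(u)=t(u')$, $u_{I^c}=u'_{I^c}$, and $V_I$ is positive at both. They may follow different paths.

**Lemma A.4.** *The probability that, for some $I$, the trace $X$ has an $I$-twin within sup-distance $\rho$ is at most $\Gamma\rho$.*

*Proof.* Fix $I$. The traces with $V_I>0$ fall into classes of mutual twins, indexed by $(z,v)$, each of size at most $B$. Order each class by the value of $V_I$, breaking ties lexicographically. Let $W$ be the set of traces that have an earlier twin within distance $\rho$. It is a projection of a set accepted by a test of size $\operatorname{poly}(T)$. Hence $\operatorname{vol}(W^\rho\setminus W)\le\Gamma\rho$ by Lemma A.3.

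Starting from $u\in W$, move repeatedly to an earlier twin within distance $\rho$. The walk ends at some $u'\in W^\rho\setminus W$ in the same class, with $V_I(u')\le V_I(u)$. In every class, therefore,
$$\sum_{u\in W}\frac1{V_I(u)}\le B\sum_{u\in W^\rho\setminus W}\frac1{V_I(u)} .$$
Integrate over $(z,v)$ and use (4). This gives $\operatorname{vol}(W)\le B\operatorname{vol}(W^\rho\setminus W)$.

Every trace with an $I$-twin within distance $\rho$ lies in $W^\rho$, which has volume at most $(B+1)\Gamma\rho$. Sum over the $2^d$ sets $I$. ∎

**Lemma A.5** (after [4]). *Let $G\subset\{0,1\}^\ell$ be a nonempty projection of a set accepted by a test of size $L$. With a complete solver, $G$ can be sampled exactly uniformly at expected cost $\operatorname{poly}(L)$.*

*Proof.* Put $K=\ell+1$. Draw $h:\{0,1\}^\ell\to\{0,1\}^\ell$ from a standard $(K+1)$-wise independent family. Use the solver to find the least $i\le\ell$ such that no $K+1$ members of $G$ share the first $i$ bits of their hash.

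Draw $a\in\{0,1\}^i$ and $j\in\{1,\dots,K\}$ uniformly. List in order the members whose hash begins with $a$, and return the $j$th. Restart if $i$ or the $j$th member does not exist. Given $h$, every member is returned with the same probability $2^{-i}/K$.

For $i^*=\lceil\log|G|\rceil$, the defining condition fails with probability at most
$$\binom{|G|}{K+1}2^{-i^*K}\le\frac{2^\ell}{(\ell+2)!}\le\frac12 .$$
Otherwise $i\le i^*$. Each attempt therefore succeeds with probability at least $1/(4K)$. ∎

## B Deferred Proofs

### Proof of Proposition 2.1

Fix a path and a rank $r$. Let $S(u)$ be the sum of the squares of the $r\times r$ minors of $Dt_\pi(u)$. Then $S=J^2>0$ wherever the rank is $r$. Up to sign, $S$ is a coefficient of the characteristic polynomial of $Dt_\pi^\top Dt_\pi$, so it has a straight-line code of length $\operatorname{poly}(T)$.

Apply quantifier elimination [2, Theorem 14.16] to the equations of Lemma A.1. The graph of $S$ is then described by at most $\Gamma$ integer polynomials, of degree at most $\Gamma$, with coefficients of at most $b\Gamma$ bits. The graph has empty interior, so the product of the nonzero polynomials vanishes on it. Write this product as $\sum_j a_j(u)s^j$.

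On the cube, $\sum_j|a_j|\le C$ with $\log C\le b\Gamma$. Let $a_-$ and $a_+$ be the lowest and highest coefficients that are not identically zero. A root $s\ge1$ satisfies $|a_+|s\le C$, and a root $0<s\le1$ satisfies $|a_-|\le Cs$. Wherever $S>0$, it follows that
$$|\log S|\le\log\frac C{|a_-|}+\log\frac C{|a_+|},$$
and the right side is nonnegative on the whole cube.

For every complex $\zeta$, we have $\int_0^1\log|x-\zeta|\,dx\ge-3$. Factoring in one variable at a time shows that a nonzero integer polynomial $a$ satisfies $\int\log|a|\,du\ge-3d\deg a$ over the cube. Summing over paths and ranks gives $\mathbb E|\log J(X)|\le b\Gamma$. Jensen's inequality completes the proof. ∎

### Proof of Proposition 3.1

The set $Y_r=\{t(x):r(x)=r\}$ is a countable union of definable sets of dimension at most $r$. Thus $\mathcal H^r$ is $\sigma$-finite on $Y_r$, and $\mathcal H^r(Y_s)=0$ for $s<r$.

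Let $|I|=r$, and fix $\pi$ and $v$. Apply the area formula [12, 3.2.5] to $u_I\mapsto t_\pi(u_I,v)$ on the set of traces where $V_I>0$. Its Jacobian there is $V_I$, and its values lie in $Y_r$. Integrating over $v$, applying Tonelli's theorem and summing over $\pi$ gives (4). For $r=0$, the measure $\mathcal H^0$ is counting measure and (4) is immediate.

Taking $g=w_I\mathbf 1_A$ gives
$$\int_A\frac{V_I^2}{J^2}\,d\mu=\int\!\!\int_Aw_I\,d\nu_I(\cdot\mid z)\,\mathcal H^r(dz).$$
The inner integral vanishes off $Y_r$, and the sets $Y_s$ with $s<r$ are null. The outer integral can therefore be restricted to $\operatorname{rank}(z)=r$. Since $\nu_I(\cdot\mid z)$ is carried by $t^{-1}(z)$, this identifies the joint law of $(I,X,Z)$. Summing over $I$ gives (5). In particular, $r(X)=\operatorname{rank}(Z)$ and $0<p(Z)<\infty$ almost surely. ∎

### Proof of Theorem 4.1

We may assume $1\le r\le d$. For $r=0$ the integral is at most $1$, and for $r>d$ the image of $f$ is null. Let $\omega_r$ be the volume of the Euclidean unit ball in $\mathbb R^r$.

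*Step 1: replace the Jacobian by a volume.* Define
$$q(u,\xi)=Df(u)^\top\xi,\qquad \widehat\Omega=\{(u,\xi)\in\Omega\times\mathbb R^r:|q(u,\xi)|<1\},\qquad F(u,\xi)=(f(u),\xi).$$
For each $u$, the set $\{\xi:|q(u,\xi)|<1\}$ has volume $\omega_r/J_f(u)$. It lies in the section of $F(\widehat\Omega)$ over $f(u)$. By Fubini's theorem,
$$\omega_r\int E_f(y)\,dy\le\operatorname{vol}_{2r}F(\widehat\Omega). \tag{8}$$

*Step 2: choose points in the fibers of $F$.* The vector $q$ is the gradient in $u$ of the scalar $\xi\cdot f(u)$. Reverse-mode differentiation computes it in $O(T)$ instructions [3]. Append the square roots of $u_i(1-u_i)$ and of $1-|q|^2$, so that the code has domain exactly $\widehat\Omega$.

Lemma A.1 gives a closed manifold $\mathcal M\subset\mathbb R^N$ of dimension $d+r$, with $N=O(T)$, on which $u,\xi,f,q$ are coordinates. We regard $F$ as a coordinate projection on $\mathcal M$. For $a\in\mathbb R^N$, let
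$$S_a=\big\{x\in\mathcal M:\ x-a\in\operatorname{span}\big(\nabla g_1(x),\dots,\nabla g_{N-d-r}(x),\nabla F_1,\dots,\nabla F_{2r}\big)\big\}.$$

A nonempty fiber of $F|_{\mathcal M}$ is closed, so it contains a point nearest to $a$. Over a regular value, that point lies in $S_a$ by Lagrange's rule. By Sard's theorem, $F(S_a)$ covers $F(\widehat\Omega)$ up to a null set.

The pairs $(x,a)$ with $x\in S_a$ are parametrized definably by $x$ and the multipliers. They form a set of dimension at most
$$(d+r)+(N-d-r)+2r=N+2r .$$
We can therefore fix $a$ such that $S=S_a$ has dimension at most $2r$.

*Step 3: change coordinates.* By the definition of $q$, we have $\sum_k\xi_k\,df_k=\sum_iq_i\,du_i$ on $\mathcal M$. Take the exterior derivative, raise it to the $r$th power, and divide by $r!$. This gives
$$\bigwedge_{k=1}^r(d\xi_k\wedge df_k)=\sum_{|I|=r}\ \bigwedge_{i\in I}(dq_i\wedge du_i).$$
Decompose $S$ into finitely many $C^1$ manifolds. Those of dimension less than $2r$ have null image under $F$. On the others, the identity bounds the Jacobian of $F$ by the sum of the Jacobians of the maps $\Psi_I=(u_I,q_I)$. The area formula gives
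$$\operatorname{vol}_{2r}F(S)\le\sum_{|I|=r}\int\#\big(S\cap\Psi_I^{-1}(b)\big)\,db. \tag{9}$$

*Step 4: count.* Each $\Psi_I$ takes values in the product of a unit cube and a unit ball, which has volume $\omega_r$. Since $\dim S\le2r$, the set $S\cap\Psi_I^{-1}(b)$ is finite for almost every $b$.

This set is the projection of the solutions of a system in $x$ and the multipliers. Each $g_j$ involves at most three variables, so the system is a test of size $O(T)$. By Lemma A.2, the set has at most $\beta(T)$ points whenever it is finite.

The right side of (9) is thus at most $\binom dr\omega_r\beta(T)$. Combining this with (8) proves the theorem. ∎

### Proof of Theorem 4.2

Fix a path with $\tau_\pi\le T$ and a rank $r$. Let $U\subset\Omega_\pi$ be the set where $Dt_\pi$ has rank $r$. Let $U'$ be either $U$ or its interior, and put
$$Y=t_\pi(U'),\qquad e'(z)=\sup\{1/J(u):u\in U',\ t_\pi(u)=z\}.$$

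For a set $K$ of $r$ output indices, let $t_K$ be the corresponding part of $t_\pi$. By Cauchy–Binet, $J_{t_K}\le J$ on $U$. Hence $e'(z)\le E_{t_K}(z_K)$ for every $K$.

The set $Y$ has dimension at most $r$. On an $r$-dimensional manifold, the Jacobians of the projections $z\mapsto z_K$ sum to at least $1$. The area formula therefore gives
$$\int e'\,d\mathcal H^r\le\sum_K\int n_K(y)\,E_{t_K}(y)\,dy,\qquad n_K(y)=\#\{z\in Y:z_K=y\}. \tag{10}$$
For $r=0$, read $\mathbb R^0$ as one point of mass $1$. The count $n_K(y)$ is finite for almost every $y$.

*Case $U'=U$.* The counted set is a continuous image of $\{u\in U:t_K(u)=y\}$, which is accepted by a test of size $\operatorname{poly}(T)$. So $n_K\le\Gamma$ almost everywhere. By Theorem 4.1, (10) is at most $\Gamma$. For a $T$-bounded program, summing over paths and ranks gives
$$\mathbb E[e(Z)/p(Z)]\le\int e\,d\lambda\le\Gamma .$$
Moreover, $Jw_I\le1$ and each $\nu_I(\cdot\mid z)$ has mass at most $B$. By (5), $\mathbb E[J(X)\mid Z=z]\le2^dB/p(z)$. This yields the second inequality in (6).

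*Case $U'=\operatorname{int}U$.* Let $y$ be a regular value of $t_K$, and let $u\in U'$ satisfy $t_K(u)=y$. By analyticity, $Dt_\pi$ has rank at most $r$ on the whole component of $\Omega_\pi$ that contains $u$. Along the component of the manifold $t_K^{-1}(y)$ through $u$, we therefore have $\ker Dt_\pi=\ker Dt_K$. So $t_\pi$ is constant on that component.

It follows that $n_K(y)$ is at most the number of components of $t_K^{-1}(y)$, which is at most $\beta(T)$. Hence (10) is at most $\beta(T)$.

Almost surely, $r(X)=\operatorname{rank}(Z)$ and $X$ lies in the interior of its set $U$. So $\mathbf 1(\tau\le T)/J(X)$ is at most the sum of $e'(Z)$ over the paths with $\tau_\pi\le T$, taken at $r=\operatorname{rank}(Z)$. Dividing by $p(Z)$ and taking expectations gives (7). ∎

### Proof of Theorem 4.3

Fix $z$ with $0<p=p(z)<\infty$. No particle with $|I|<\operatorname{rank}(z)$ can succeed. Let $W_j$ be the weight of particle $j$ if it succeeds with $|I|=\operatorname{rank}(z)$, and $0$ otherwise. Let $x_j$ be its trace. By (5), $\mathbb E[W_1\mathbf 1_A(x_1)]=p\,\mu(A\mid z)$.

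Apply Jensen's inequality to $W_2+\dots+W_N$, with the convention $0/0=0$. The output lies in $A$ with probability at least
$$N\,\mathbb E\frac{W_1\mathbf 1_A(x_1)}{W_1+\dots+W_N}\ \ge\ N\,\mathbb E\frac{W_1\mathbf 1_A(x_1)}{W_1+Np}\ \ge\ \mu(A\mid z)-\mathbb E\Big[\frac{W_1}p\min\Big(1,\frac{W_1}{Np}\Big)\Big].$$
A particle on path $\pi$ has weight at most $\beta(\tau_\pi)/J(x_1)$. The total variation distance at $z$ is therefore at most
$$\mathbb E\Big[\min\Big(1,\frac{\beta(\tau)}{N\,J(X)\,p(z)}\Big)\ \Big|\ Z=z\Big].$$
Average over $Z$, split on the event $\tau\le T$, and apply (7). ∎

### Proof of Proposition 5.1

The trace of a crowded point has a twin within distance $2^{-m}$. The $u$-marginal of $\nu/\alpha$ is the posterior. By Lemma A.4, the first term of $\Delta_m$ therefore has expectation at most $\Gamma2^{-m}$.

Each $A^j_{I,Q}$ is a projection of a set accepted by a test of size $\operatorname{poly}(T)$. The size does not depend on $m$, because $z$, $M$ and the corners of $Q$ enter as constants. Lemma A.3 gives
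$$\operatorname{vol}\big(\bar A^j_{I,Q}\setminus A^j_{I,Q}\big)\le\Gamma2^{-m(d+1)} .$$
There are at most $2^d2^{md}$ pairs $(I,Q)$, so the second term of $\Delta_m$ is at most $\Gamma2^{-m}/\alpha$. Finally, $\mathbb E[1/\alpha]\le\kappa\,\mathbb E[e(Z)/p(Z)]\le\kappa\Gamma$ by (6). ∎

### Proof of Theorem 5.2

*Finding the scale.* At most $d+1$ calls find $\operatorname{rank}(z)$. One call decides whether $e(z)$ exceeds a given number, and $e(Z)$ is almost surely finite by (6). Repeated squaring followed by binary search finds $k^*$ with $O(\log(2+|k^*|))$ calls.

Almost surely $e(Z)J(X)\ge1$, and
$$|k^*(Z)|\le1+|\log J(X)|+\log\big(e(Z)J(X)\big).$$
By (3), (6) and Jensen's inequality, step 1 has expected cost $(1+\Lambda)\operatorname{poly}(T)$. It yields $e\le M\le2e$.

*Exactness.* Let $\gamma$ be $|G_m|$ times the volume of a fine cell, so that
$$\gamma=\sum_{I,Q}\operatorname{vol}\bar A^1_{I,Q}+(B-1)\sum_{I,Q}\operatorname{vol}\bar A^2_{I,Q}.$$
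If a point of $\mathcal A$ is the $j$th in its list, then its tuple $(I,Q,R,j)$ belongs to $G_m$. Round $m$ therefore returns points according to the subprobability measure $\nu/\gamma$, whatever choices the solver makes. Conditional on success, every round outputs the posterior. In particular, $\gamma\ge\alpha$.

*Cost of the rounds.* By the definition of the defect,
$$\sum_{I,Q}\operatorname{vol}\bar A^1_{I,Q}\le\alpha(1+\Delta_m),\qquad \sum_{I,Q}\operatorname{vol}\bar A^2_{I,Q}\le\alpha\Delta_m .$$
Round $m$ thus fails with probability $1-\alpha/\gamma\le B\Delta_m$. The expected length of its list is at most
$$(\alpha+B^2\alpha\Delta_m)/\gamma\le1+B^2\Delta_m .$$
A list of $n$ points is found with $2n+1$ calls, by splitting a lexicographic interval at each point returned. Together with Lemma A.5, this bounds the expected cost of the round, given $z$, by $\operatorname{poly}(T,m)(1+B^2\Delta_m)$.

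By Proposition 5.1 with $\kappa=2$, we have $B^2\,\mathbb E\Delta_m\le2^{m_0-m}$. Round $m>m_0$ is reached with probability at most $B\,\mathbb E\Delta_{m-1}\le2^{m_0-m+1}$. The total expected cost of the rounds is at most
$$\sum_{m\ge m_0}\operatorname{poly}(T,m)\cdot3\cdot2^{m_0-m}=\operatorname{poly}(T).$$
This also proves almost sure termination for almost every $z$. The last assertion of the theorem follows from Proposition 2.1. ∎

### Proof of Theorem 6.2

All parameters of Algorithm 2, and the lengths of $P_j$ and $P_h$, are polynomial in $T$, $\bar\Lambda$ and $1/\delta$. For an arithmetic program, the instrumentation adds only arithmetic instructions and small integer constants. It remains to bound the error. Expectations below include the shift $s$.

*Step 1: most traces have the right tag.* Call $u$ *typical* if it does not overflow and $\operatorname{tag}(u)=\operatorname{tag}^*(t(u))$. By Markov's inequality and (3), $X$ overflows with probability at most $\eta$. By (6), $e(Z)J(X)>\Gamma/\eta$ with probability at most $\eta$.

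Outside the latter event, almost surely $r(X)=\operatorname{rank}(Z)$ and $0\le k^*(Z)-k(X)\le\eta H$. The random shift separates these two integers with probability at most $\eta$. So $X$ is typical with probability at least $1-3\eta$.

*Step 2: the tag is recovered.* No trace in the fiber over $z$ has a tag larger than $\operatorname{tag}^*(z)$. Draw in advance the finder's randomness for the $\ell_1$ calls in step 1 of the algorithm. Except with probability $3\eta+\ell_1\varepsilon$, the trace $X$ is typical and the finder succeeds on the output of every $P_j$ at $X$.

On this event, suppose that $\sigma$ is a prefix of $\operatorname{tag}(X)$. If the next bit is $1$, the query is the output of $P_j$ at $X$, so it succeeds. If the next bit is $0$, the query has no solution, because $\operatorname{tag}(X)$ is maximal. By induction, the algorithm recovers $\operatorname{tag}^*(Z)$.

At a cost of $3\eta+\ell_1\varepsilon$ in error, we may therefore analyze the algorithm with $\sigma=\operatorname{tag}^*(z)$.

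*Step 3: the offset is almost uniform.* Form $\mathcal A$ using the scale of $\operatorname{tag}^*(z)$. Proposition 5.1 with $\kappa=2^{H+1}$ gives $\mathbb E\Delta_m\le\eta$.

Consider the *ideal experiment* that draws $(I,X,y)$ as $P_h$ does, but always uses this scale. When $X$ is typical, it coincides with $P_h$. By Proposition 3.1, its point has law $\nu/\alpha$ given $Z=z$. The measure $\nu$ counts points over Lebesgue measure in the free coordinates. Given also the offset $o$, the point is therefore uniform on the set $S$ of points of $\mathcal A$ with offset $o$. This set has at most $B2^{\ell_2}\le2^\ell$ members.

In free coordinates, the uncrowded part of $\nu$ is dominated by Lebesgue measure on the sets $\bar A^1_{I,Q}$. Under that measure the offset is exactly uniform, and the total mass is at most $\alpha+\sum\operatorname{vol}(\bar A^1_{I,Q}\setminus A^1_{I,Q})$. The ideal law of $o$ given $z$ is thus within $\Delta_m(z)$ of uniform.

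At a further cost of $\eta$ in error, we may assume that $o$ has its ideal law. It remains to show that the search returns an almost uniform point of $S$.

*Step 4: the search is almost uniform.* Fix $s$, $z$ and $o$, and put $n=|S|$. For $x\in S$, write $h(x)$ for the hash of its label. Every verified answer determines a point $x\in S$ with $h(x)=a$.

Call $x$ *good* if it is uncrowded and its trace is typical. A good point shares its label with no other point of $S$. Let $\theta$ be the fraction of $S$ that is not good, so that $\mathbb E\theta\le4\eta$. If $\operatorname{tag}^*(z)$ is outside the encoded range, then $\theta=1$ and the bound below is trivial.

For uniform $x\in S$ and a random $i$-bit hash $h$, let $\varepsilon_i$ be the probability that $x$ is good and the finder fails at $(z,\sigma,o,h(x))$. On good points the ideal experiment coincides with $P_h$, so $\mathbb E\varepsilon_i\le\varepsilon$.

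An attempt at level $i$ returns any given $x\in S$ with probability at most $2^{-i}$. For a lower bound, consider for each good $x$ the event that $a=h(x)$, that no other point of $S$ has hash $a$, and that the finder succeeds. These events are disjoint. By pairwise independence, the attempt succeeds with probability at least
$$n2^{-i}\big(1-\theta-n2^{-i}-\varepsilon_i\big).$$

Put $i_0=\lceil\log n\rceil+g$ and $\zeta=\theta+\eta+\sum_i\varepsilon_i$. For $i\ge i_0$, the success probability is at least $n2^{-i}(1-\zeta)$. A successful attempt at such a level is therefore within total variation $\zeta$ of uniform on $S$.

If $\zeta\le1/2$, each attempt at level $i_0$ succeeds with probability at least $2^{-g-2}$. The search then passes below level $i_0$ with probability at most $\exp(-g)\le\eta$. In all cases, its output is within $2\zeta+\eta$ of uniform on $S$.

Adding the contributions, the error is at most
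$$(3\eta+\ell_1\varepsilon)+\eta+2\big(5\eta+(\ell+g+1)\varepsilon\big)+\eta\le17\eta=\delta. \qquad ∎$$

### Proof of Proposition 7.1

Given $z\in(0,1)$, the posterior density of $u_1$ is proportional to $1/u_1$ on $(z,1)$. So $\log u_1/\log z$ is uniform on $(0,1)$.

A sampler of bounded cost has finitely many paths and issues finitely many forms of test. Its output for $u_1$ is therefore a semialgebraic function $\varphi(z,\omega)$ of $z$ and finitely many seeds $\omega$. Set $\varphi=0$ when it fails or returns a value outside $(0,1)$.

Some nonzero polynomial $Q(z,\varphi,\omega)$ vanishes on the graph of $\varphi$. For almost every $\omega$, it remains nonzero as a polynomial in $(z,\varphi)$. For such $\omega$, as $z\downarrow0$, either $\varphi$ is eventually zero or $\varphi\sim Cz^a$ with $C>0$. In the second case, two monomials of $Q$ must have the same order in $z$. This confines $a$ to a finite set $A$ that depends only on the degree of $Q$.

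Fix $\rho>0$. Consider the event that $u_1=0$ or that $\log u_1/\log z$ is within $\rho$ of $A$. Its probability under the sampler tends to $1$, and its posterior probability is at most $2\rho|A|$. Letting $\rho\downarrow0$ proves the claim. ∎
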